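# An exact sparsity limit for efficient SCAD-Ridge estimation in Gaussian logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Song and Amin stated an oracle property for the SCAD-Ridge penalized likelihood estimator with $s=o(n^{1/5})$ relevant variables. We determine how large $s$ can be when the oracle property includes efficient asymptotic normality. The model is logistic regression with well-conditioned Gaussian covariates, a coefficient vector $\theta^*$ whose norm is of order one, and $\log n\le s=o(n/\log n)$. Let $\Sigma$ be the covariance of the relevant variables and $\Delta$ the sine of the angle between $\theta^*$ and $\Sigma\theta^*$. Some ridge level makes the oracle ridge estimator efficient if and only if $s\Delta=o(\sqrt n)$. The lower bound covers every data-dependent ridge level, and one data-driven level attains it. Without the ridge, the limit is $s=o(\sqrt n)$. Under a minimal signal condition and a condition on correlations with the irrelevant variables, the efficient estimator is also the global SCAD-Ridge solution. For autoregressive covariates and an initial block of equal coefficients, this extends the oracle property to $s=o(n/\log p)$.

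**Keywords:** Asymptotic efficiency; Logistic regression; Lower bound; Oracle property; SCAD-Ridge penalization; Ultra-high dimension.

**AMS Classification:** 62F12, 62J07, 62J12

## 1. Introduction

A penalized likelihood estimator has the oracle property of Fan and Li (2001) [5] if it finds the relevant variables and estimates their coefficients with the efficient normal limit. The number $s$ of relevant variables for which this is known has grown slowly. Fan and Peng (2004) [7] obtained it for the SCAD penalty with $o(n^{1/5})$ parameters. Fan and Lv (2011) [6] allowed $s=o(n^{1/3})$ in generalized linear models with $p\gg n$ variables. Even when the true model is known, the normal approximations of Portnoy (1988) [15] and He and Shao (2000) [9] stop near $s=\sqrt n$.

A ridge term is usually added to a concave penalty to handle correlated predictors, as in Huang et al. (2016) [10]. Dong, Song and Amin (2018) [3], following Kwon and Kim (2012) [12], studied the SCAD-Ridge penalty for general likelihoods. They conclude that the estimator coincides with the ridge estimator on the true model. They assume $s=o(n^{1/5})$ and a ridge level $\gamma$ of smaller order than the SCAD level $\lambda$. Their example is logistic regression with autoregressive Gaussian covariates and equal nonzero coefficients.

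In that example the ridge has a second role. The logistic maximum likelihood estimator (MLE) is inflated by a factor $1+O(s/n)$, as computed by Cordeiro and McCullagh (1991) [2], and a ridge pulls the other way. Removing first-order bias with a penalty is the idea of Firth (1993) [8]. For dimension proportional to $n$, Sur and Candès (2019) [19] and Zhao, Sur and Candès (2022) [22] found the inflation factor and corrected it by rescaling. Salehi, Abbasi and Hassibi (2019) [16] and Bellec (2022) [1] treated regularized estimators in that regime. Sterzinger and Kosmidis (2023) [18] tuned a conjugate-prior penalty to remove aggregate bias; see also Sterzinger (2026) [17]. These are the closest earlier results. Efficiency requires more: the bias must be $o(n^{-1/2})$ in every direction, including that of the signal. To our knowledge, it has not been determined when a ridge achieves this.

We answer this for logistic regression with well-conditioned Gaussian covariates, signal norm of order one and $\log n\le s=o(n/\log n)$. The inflation acts on the score along $\Sigma\theta^*$, and the ridge acts along $\theta^*$. If $\Delta$ is the sine of the angle between them, every ridge level leaves an error of order at least $s\Delta/n$ in a fixed plane, up to sampling error of order $n^{-1/2}$. When $s\Delta=o(\sqrt n)$, a data-driven ridge is efficient. For the design of [3], with coefficients scaled to unit norm, the limits are:

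| Estimator | Efficiency is attainable exactly when |
|---|---|
| SCAD | $s=o(n^{1/2})$ |
| SCAD-Ridge with deterministic $\gamma=o(\lambda)$ | $s=o(n^{2/3})$ |
| SCAD-Ridge with unrestricted $\gamma$ | always |

The table refers to the range $\log n\le s=o(n/\log p)$, with $p\ge n$ and $\sqrt{\log p/n}\ll\lambda\ll s^{-1/2}$. If the coefficients change sign $m\le s/4$ times, the last entry becomes $s(m+1)=o(n)$.

Section 2 defines the estimator and the tuning rule. Section 3 gives the conditions and theorems, Section 4 treats the autoregressive design, and Section 5 concludes. Lemmas are proved in Appendix A and the theorems in Appendix B.

## 2. The SCAD-Ridge penalized logistic model

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $x_i\sim N(0,\Sigma_0)$ in $\mathbb R^p$, $y_i\in\{0,1\}$ and
$$\Pr(y_i=1\mid x_i)=\sigma(x_i^T\theta^*),\qquad \sigma(t)=1/(1+e^{-t}).$$
Let $S$ be the support of $\theta^*$, $s=|S|$, and $\Sigma$ the $S\times S$ block of $\Sigma_0$. We identify vectors supported on $S$ with vectors in $\mathbb R^s$. Put $\tilde y_i=2y_i-1$.

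Maximizing the penalized likelihood of [3] is the same as minimizing
$$F(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\tilde y_ix_i^T\theta}\big)+\frac\gamma2\|\theta\|^2+\sum_{j=1}^pP_\lambda(|\theta_j|).\tag{2.1}$$
The SCAD penalty $P_\lambda(t)$ is nondecreasing. It equals $\lambda t$ for $t\le\lambda$ and $(a+1)\lambda^2/2$ for $t\ge a\lambda$, where $a>2$ is fixed.

The *oracle ridge estimator* $\hat\theta_\gamma$ minimizes the first two terms of (2.1) over vectors supported on $S$. Thus $\hat\theta_0$ is the oracle MLE. Let $\mathcal I=E[\sigma'(x_1^T\theta^*)x_{1S}x_{1S}^T]$ be the Fisher information. For a possibly random $\gamma\geq0$, the oracle property has two parts.

**(O1)** With probability tending to one, $\hat\theta_\gamma$ is the unique global minimizer of $F$ on $\mathbb R^p$.

**(O2)** For every deterministic sequence of nonzero $v\in\mathbb R^s$,
$$\frac{\sqrt n\,v^T(\hat\theta_\gamma-\theta^*)}{(v^T\mathcal I^{-1}v)^{1/2}}\ \xrightarrow{d}\ N(0,1).$$

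Part (O1) is the global form of the conclusion in [3]. Part (O2), which we call efficiency, is the normality requirement of [5, 7].

With $Z\sim N(0,1)$ and $\kappa=(\theta^{*T}\Sigma\theta^*)^{1/2}$, define
$$\tau_0=E\sigma'(\kappa Z),\qquad \tau_1=E[Z^2\sigma'(\kappa Z)],$$
$$\gamma^\circ=\frac{s}{2n\|\theta^*\|^2}\Big(1-\frac{\tau_1}{\tau_0}\Big),\qquad \Delta=\min_{t\in\mathbb R}\frac{\|\theta^*-t\Sigma\theta^*\|}{\|\theta^*\|}.\tag{2.2}$$
Integration by parts gives $\tau_0-\tau_1=-\kappa E[Z\sigma''(\kappa Z)]>0$. Also, $\Delta=0$ exactly when $\theta^*$ is an eigenvector of $\Sigma$.

The following rule chooses the ridge without knowledge of $\theta^*$ or $\Sigma$. We describe it using $S$. Theorem 3.3(b) allows $S$ to be replaced by the support of the ordinary SCAD solution.

1. Let RSS be the residual sum of squares of the least squares regression of $\tilde y_i$ on $x_{iS}$. With $h(k)=E[Z\tanh(kZ/2)]$, solve $h(\hat\kappa)^2=1-\mathrm{RSS}/(n-s)$ for $\hat\kappa>0$.

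2. Consider $n$ observations with $N(0,I_s)$ covariates and parameter $(k,0,\dots,0)$. Let $k\alpha(k)$ be the expected first coordinate of the MLE, which is replaced by zero if it does not exist or has norm above $n$. The function $\alpha$ depends only on $(n,s)$. Put $\hat\alpha=\alpha(\hat\kappa)$.

3. Let $\hat\theta_\gamma^{\{i\}}$ be the oracle ridge estimator with the $i$th summand deleted, and put
$$T(\gamma)=\frac1n\sum_{i=1}^n\tilde y_i\,x_i^T\hat\theta_\gamma^{\{i\}},\qquad \bar\gamma=(s/n)^{1/3}.$$
Let $\hat\gamma$ be the Lebesgue measure of $\{\gamma\in[0,\bar\gamma]:T(\gamma)>T(0)/\hat\alpha\}$.

If $T$ is decreasing and crosses $T(0)/\hat\alpha$, then $\hat\gamma$ is the crossing point. If a step is undefined, set $\hat\alpha=1$ and $\hat\gamma=0$.

## 3. The asymptotic properties

### 3.1. Regularity conditions

All quantities may depend on $n$, except the constants $a$ and $M$.

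**(A1)** The eigenvalues of $\Sigma_0$ and the norm $\|\theta^*\|$ lie in $[1/M,M]$.

**(A2)** $\log n\le s=o(n/\log n)$.

**(A3)** $p\ge n$, and the deterministic level $\lambda$ satisfies $\sqrt{\log p/n}=o(\lambda)$ and $\lambda=o(\theta_{\min})$, where $\theta_{\min}=\min_{j\in S}|\theta_j^*|$.

**(A4)** With $\omega_j=\Sigma^{-1}E[x_{1S}x_{1j}]$,
$$\frac sn\max_{j\notin S}\sum_{l\in S}|\omega_{jl}\theta_l^*|=o(\lambda).$$

An upper bound on $\|\theta^*\|$ is already implicit in Condition $(C_3)$ of [3]. That condition bounds the eigenvalues of $\mathcal I$ from below, while $\theta^{*T}\mathcal I\theta^*\le\max_t t^2\sigma'(t)$.

Conditions (A3) and (A4) are used only for (O1). Together, (A1) and (A3) force $s\log p=o(n)$. Condition (A4) holds if $s/n=o(\lambda)$, or if the relevant and irrelevant variables are independent.

### 3.2. Theoretical properties

The first theorem describes the ridge path. Let $U=n^{-1}\sum_i x_{iS}\{y_i-\sigma(x_i^T\theta^*)\}$.

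**3.1. Theorem.** *Under (A1) and (A2), there is a deterministic $\gamma^*\ge0$ with*
$$\gamma^*=\gamma^\circ+o(s/n+n^{-1/2})\tag{3.1}$$
*and the following property. Put*
$$\xi_\gamma=\gamma^*\frac{\|\theta^*\|^2}{\kappa^2}\Sigma\theta^*-\gamma\theta^*.$$
*Then $\|\xi_\gamma\|\asymp|\gamma-\gamma^*|+\gamma^*\Delta$. For every deterministic sequence of unit vectors $v$, uniformly in $\gamma\in[0,\bar\gamma]$,*
$$v^T(\hat\theta_\gamma-\theta^*)=v^T\mathcal I^{-1}(U+\xi_\gamma)+o_p\big(n^{-1/2}+\|\xi_\gamma\|\big).\tag{3.2}$$

The remainder in (3.2) has no separate term involving a power of $s/n$. Higher-order bias is absorbed into the single number $\gamma^*$, which is why $s$ can be almost as large as $n$.

The next theorem is the lower bound. Let $\Pi$ be the orthogonal projection on the span of $\theta^*$ and $\Sigma\theta^*$.

**3.2. Theorem.** *Assume (A1) and (A2).*

*(a) For a constant $c>0$ depending only on $M$,*
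$$\inf_{\gamma\ge0}\|\Pi(\hat\theta_\gamma-\theta^*)\|\ \ge\ c\,\frac{s\Delta}{n}-O_p(n^{-1/2}).$$

*(b) If (O2) holds for some $\gamma\geq0$, which may depend on the data and on $(\theta^*,\Sigma_0)$, then $s\Delta=o(\sqrt n)$.*

*(c) For deterministic $\gamma$, (O2) holds if and only if $s\Delta=o(\sqrt n)$ and $\gamma=\gamma^*+o(n^{-1/2})$. For $\gamma=0$, it holds if and only if $s=o(\sqrt n)$.*

The necessary condition in (b) is also sufficient.

**3.3. Theorem.** *Assume (A1) and (A2).*

*(a) We have $\hat\gamma=\gamma^*+o_p(n^{-1/2})$. Hence (O2) holds for $\gamma=\hat\gamma$ whenever $s\Delta=o(\sqrt n)$.*

*(b) Assume also (A3) and (A4). Then (O1) holds for $\gamma=0$. If $s\Delta=o(\sqrt n)$, it also holds for $\gamma=\gamma^*$ and for $\gamma=\hat\gamma$.*

*(c) Whatever the value of $\Delta$, the limit in (O2) holds with $\hat\theta_0/\hat\alpha$ in place of $\hat\theta_\gamma$.*

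Thus, under (A1)–(A4), some ridge level gives both (O1) and (O2) **if and only if $s\Delta=o(\sqrt n)$**. Part (c) uses the rescaling idea of [19]. It shows that the lower bound is a limitation of the ridge, since efficient estimation remains possible.

## 4. The autoregressive design

We apply the theorems to the design used for the simulations in [3], with the coefficients normalized and their signs allowed to vary. Let $\Sigma_0=(r^{|j-l|})$ for a fixed $r\in(0,1)$. Let $S=\{1,\dots,s\}$ and $\theta_j^*=\pm s^{-1/2}$ on $S$, with $m\le s/4$ sign changes between consecutive coefficients. Assume $p\ge n$ and $\log n\le s=o(n/\log p)$, and consider levels $\lambda$ satisfying (A3).

**4.1. Corollary.** *In this design, some ridge level gives (O1) and (O2) if and only if $s(m+1)=o(n)$. When $m=0$, some deterministic pair $(\lambda,\gamma)$ with $\gamma=o(\lambda)$ gives (O1) and (O2) if and only if $s=o(n^{2/3})$.*

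*Proof.* Conditions (A1)–(A3) hold. By the Markov property, $\omega_j$ has the single nonzero entry $\omega_{js}=r^{j-s}$. The left side of (A4) is therefore at most $\sqrt s/n=o(\lambda)$.

Let $d_j$ be the number of neighbours of $j$ in $S$ with the opposite sign. The tridiagonal form of $\Sigma^{-1}$ gives
$$(1-r^2)\frac{(\Sigma^{-1}\theta^*)_j}{\theta_j^*}=(1-r)^2+2rd_j+r(1-r)1_{\{j=1\text{ or }j=s\}}.$$
The right side exceeds $(1-r)^2$ for between $m+1$ and $2m+2\le 3s/4$ indices, each time by an amount in $[r(1-r),4r]$. Its variance over $j\in S$ is thus of order $(m+1)/s$. Hence
$$\Delta^2\asymp\min_t\|\Sigma^{-1}\theta^*-t\theta^*\|^2\asymp(m+1)/s,$$
and the first claim follows from Theorems 3.2 and 3.3.

If $\gamma=o(\lambda)$, then $\gamma=o(s^{-1/2})$. Theorem 3.2(c) and (3.1) then require $s/n=o(s^{-1/2})$, that is, $s=o(n^{2/3})$. Conversely, in that range take $\gamma=\gamma^*$ and $s/n+\sqrt{\log p/n}\ll\lambda\ll s^{-1/2}$. □

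## 5. Conclusion and discussion

In Gaussian logistic regression, the range of efficient SCAD-Ridge estimation is determined by the angle between $\theta^*$ and $\Sigma\theta^*$. If this angle stays away from zero, no ridge passes the limit $s=o(\sqrt n)$ of SCAD. If it is small, a ridge of order $s/n$ extends the range, up to the limit imposed by the minimal signal condition. A deterministic ridge must then lie within $o(n^{-1/2})$ of $\gamma^*$, so the rate condition $\gamma=o(\lambda)$ is neither necessary nor sufficient for efficiency.

The proof uses Gaussian covariates to identify the direction of the bias, and we make no claim for other distributions. We also do not address the choice of $\lambda$ from data or the computation of the global solution.

## Appendix A

We treat the fluctuation and the mean of the estimator separately, as in [11], and use the leave-one-out method of [4, 19]. Conditions (A1) and (A2) are assumed throughout. In this appendix, constants and $o(\cdot)$ bounds are deterministic. They are uniform over unit vectors, the stated ranges of $\gamma$, and models satisfying (A1). Vector remainders are measured in Euclidean norm.

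Put $\epsilon=s/n$ and change coordinates:
$$z_i=\Sigma^{-1/2}x_{iS},\quad \beta=\Sigma^{1/2}\theta,\quad \beta^*=\kappa e,\quad B=\Sigma^{-1},\quad Q=I_s-ee^T.$$
Here $\|e\|=1$. The score and the information become
$$\bar\psi=\frac1n\sum_iz_ir_i^*,\qquad r_i^*=y_i-\sigma(z_i^T\beta^*),\qquad \mathcal J=\tau_1ee^T+\tau_0Q.$$
The eigenvalues of $\mathcal J$ are bounded above and away from zero, and $\gamma^\circ\asymp\epsilon$. Moreover,
$$\kappa^2e^TBe=\|\theta^*\|^2,\qquad \|QBe\|=\kappa^{-1}\min_t\|\Sigma^{-1/2}(\theta^*-t\Sigma\theta^*)\|\asymp\Delta.\tag{A.1}$$

For a set $D$ of at most two indices, let $\hat\beta_\gamma^D$ minimize
$$L_\gamma^D(\beta)=\frac1n\sum_{i\notin D}\log(1+e^{-\tilde y_iz_i^T\beta})+\frac\gamma2\beta^TB\beta.$$
We omit $D$ when it is empty. For $\gamma\le\bar\gamma$, replace the estimator by zero if there is no unique minimizer or if its norm exceeds $n$, and put $\mu_\gamma=E\hat\beta_\gamma$. With this convention, events of probability $O(n^{-20})$ contribute $O(n^{-4})$ to each expectation below, and we omit these contributions.

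**Lemma 1.** *There is an event $\mathcal G$ of probability $1-O(n^{-20})$, determined by the vectors $\tilde y_iz_i$, on which the following hold for all $\gamma\le\bar\gamma$ and $|D|\le2$.*

*(a) $\max_i\|z_i\|^2\le Cs$, $\|n^{-1}\sum_iz_iz_i^T\|\le2$ and $\|\bar\psi\|\le C\sqrt\epsilon$.*

*(b) $\|\nabla^2L_\gamma^D(\beta)-\mathcal J\|=o(1)$ on the ball $\mathcal B=\{\|\beta-\beta^*\|\le\epsilon^{1/4}\}$.*

*(c) $\hat\beta_\gamma^D=\beta^*+\mathcal J^{-1}(\bar\psi-\gamma B\beta^*)+o(\sqrt\epsilon+\gamma)$ and $\|\hat\beta_\gamma^D-\hat\beta_\gamma\|\le C\sqrt s/n$.*

*(d) $\partial\hat\beta_\gamma/\partial\gamma=-\mathcal J^{-1}B\beta^*+o(1)$.*

*Proof.* We use two standard bounds [20]. For independent copies of a vector in $\mathbb R^s$ with bounded sub-Gaussian norm, the sample mean and second moment matrix deviate from their expectations by at most $C\sqrt{(s+t)/n}$ with probability at least $1-Ce^{-t}$, provided $s+t\le n$. A $k\times s$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt s+t$ with probability at least $1-2e^{-ct^2}$.

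Since $s\ge\log n$, these bounds give (a) and $\|\nabla^2L_0(\beta^*)-\mathcal J\|\le C\sqrt\epsilon$. There are $e^{o(n)}$ index sets of size at most $2\epsilon^{1/4}n$, so a union bound also gives
$$\max_{|A|\le2\epsilon^{1/4}n}\Big\|\frac1n\sum_{i\in A}z_iz_i^T\Big\|=o(1).\tag{A.2}$$
Let $\mathcal G$ be the event on which all these bounds hold.

For $\beta\in\mathcal B$, part (a) shows that at most $2\epsilon^{1/4}n$ indices have $|z_i^T(\beta-\beta^*)|>\epsilon^{1/8}$. Their contribution to $\nabla^2L_0(\beta)-\nabla^2L_0(\beta^*)$ is $o(1)$ by (A.2). The other indices contribute $O(\epsilon^{1/8})$. The ridge and the deleted observations change the Hessian by $O(\bar\gamma+\epsilon)$. This proves (b).

The gradient of $L_\gamma^D$ at $\beta^*$ is $-\bar\psi+\gamma B\beta^*+O(\sqrt s/n)$, which has norm $o(\epsilon^{1/4})$. By (b) and convexity, the minimizer is unique and lies inside $\mathcal B$. Integrating the Hessian along a segment gives the expansion in (c). Deleting $D$ changes the gradient by $O(\sqrt s/n)$, which gives the second claim in (c). Finally, implicit differentiation gives $\partial\hat\beta_\gamma/\partial\gamma=-\{\nabla^2L_\gamma(\hat\beta_\gamma)\}^{-1}B\hat\beta_\gamma$, and (d) follows. □

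**Lemma 2.** *For deterministic $\gamma\le\bar\gamma$ and a deterministic unit vector $v$,*
$$\operatorname{Var}\{v^T(\hat\beta_\gamma-\mathcal J^{-1}\bar\psi)\}=o(1/n),\tag{A.3}$$
$$\Pr\big\{|v^T(\hat\beta_\gamma-\mu_\gamma)|>C\sqrt{\log n/n}\big\}=O(n^{-2}).\tag{A.4}$$

*Proof.* Let $b=\hat\beta_\gamma^{\{1\}}$ and $H=\nabla^2L_\gamma^{\{1\}}(b)$. On $\mathcal G$,
$$\|b-\beta^*\|\le C(\sqrt\epsilon+\gamma),\qquad\|H-\mathcal J\|=o(1).$$
Whenever one of these bounds fails, redefine $(b,H)=(\beta^*,\mathcal J)$. The bounds then always hold, and $(b,H)$ is independent of $(z_1,y_1)$.

Let $r_i=y_i-\sigma(z_i^T\hat\beta_\gamma)$, and let $\tilde H$ be the average of $\nabla^2L_\gamma^{\{1\}}$ over the segment from $b$ to $\hat\beta_\gamma$. On $\mathcal G$, the two score equations give
$$\hat\beta_\gamma-b=n^{-1}r_1\tilde H^{-1}z_1.\tag{A.5}$$
Put $\eta=\max_{j\ge2}|z_j^T(\hat\beta_\gamma-b)|$. Since $\sigma''$ is bounded, $\|\tilde H^{-1}-H^{-1}\|\le C\eta$.

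Given observations $2,\dots,n$, each $z_j^TH^{-1}z_1$ with $j\ge2$ is centered Gaussian with variance at most $C\|z_j\|^2$. Outside an event of probability $O(n^{-20})$, all of them are therefore $O(\sqrt{s\log n})$. Then (A.5) gives
$$\eta\le C\sqrt{s\log n}/n+C\epsilon\eta.$$
As $\epsilon\to0$, we obtain $\eta\le C\sqrt{s\log n}/n$, and so
$$\|(\tilde H^{-1}-H^{-1})z_1\|\le Cs\sqrt{\log n}/n=o(1).\tag{A.6}$$

Let $Y=v^T(\hat\beta_\gamma-\mathcal J^{-1}\bar\psi)$ and $Y_1=v^T(b-n^{-1}\mathcal J^{-1}\sum_{i\ge2}z_ir_i^*)$. By (A.5),
$$n(Y-Y_1)=r_1v^T(\tilde H^{-1}-H^{-1})z_1+r_1v^T(H^{-1}-\mathcal J^{-1})z_1+(r_1-r_1^*)v^T\mathcal J^{-1}z_1.$$
Each term tends to zero in $L^2$. For the first, use (A.6). For the second, use the independence of $H$ and $z_1$. For the third, use the independence of $b$ and $z_1$ and the bound $|r_1-r_1^*|\le|z_1^T(b-\beta^*)|+C\epsilon$. Since $Y_1$ does not involve observation 1, the Efron–Stein inequality and symmetry give $\operatorname{Var}Y\le nE(Y-Y_1)^2=o(1/n)$.

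For (A.4), let $W$ be the matrix with rows $\tilde y_iz_i^T$. Each row has density $2\sigma(w^T\beta^*)$ with respect to $N(0,I_s)$, and $\log\sigma$ is concave. The negative log-density of $W$ is therefore 1-strongly convex. Under such a law, an $\ell$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$ [13].

We have $\nabla L_\gamma(\beta)=-n^{-1}W^T\sigma(-W\beta)+\gamma B\beta$, with $\sigma$ applied entrywise. For two matrices $W,W'\in\mathcal G$, the gradients differ on $\mathcal B$ by at most $C\|W-W'\|_F/\sqrt n$. By Lemma 1(b), $v^T\hat\beta_\gamma$ is thus $C/\sqrt n$-Lipschitz on $\mathcal G$. Extend it to a bounded function with the same Lipschitz constant. The mean of the extension is $v^T\mu_\gamma+O(n^{-4})$, and (A.4) follows. □

**Lemma 3.** *There is a deterministic $\gamma^*\ge0$ satisfying (3.1) such that*
$$e^T\mu_{\gamma^*}=\kappa+o(n^{-1/2}),\qquad Q\mu_{\gamma^*}=-\frac{\gamma^*\kappa}{\tau_0}QBe+o(\gamma^*\Delta+n^{-1/2}).\tag{A.7}$$

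*Proof.* Consider $0\le\gamma\le2\gamma^\circ+n^{-1/2}$, so that $\gamma=o(\sqrt\epsilon)$. Keep the notation of the previous proof.

*Step 1: an equation for the mean.* For $q\ge0$, let $\rho(y,w,q)$ be the unique solution of $\rho=y-\sigma(w+q\rho)$. Then
$$|\rho|\le1,\qquad|\partial_q\rho|\le1,\qquad\partial_w\rho=-\frac{\sigma'(w+q\rho)}{1+q\sigma'(w+q\rho)}.$$
By (A.5), $r_1=\rho(y_1,z_1^Tb,z_1^T\tilde H^{-1}z_1/n)$ on $\mathcal G$. Now set $q=\operatorname{tr}(H^{-1})/n=O(\epsilon)$ and $\rho_1=\rho(y_1,z_1^Tb,q)$.

Given $H$, the variable $z_1^TH^{-1}z_1/n$ has mean $q$ and variance $O(s/n^2)$. With (A.6), this gives $\|r_1-\rho_1\|_{L^2}=O(\sqrt s/n)=o(n^{-1/2})$. For each unit $v$, $|E[v^Tz_1(r_1-\rho_1)]|\le\|r_1-\rho_1\|_{L^2}$. Taking expectations in the score equation $\gamma B\hat\beta_\gamma=n^{-1}\sum_iz_ir_i$ therefore gives
$$\gamma B\mu_\gamma=E[z_1\rho_1]+o(n^{-1/2}).\tag{A.8}$$
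Lemma 1(c) and (A.3) also give
$$\|Eb-\mu_\gamma\|=o(n^{-1/2}),\qquad\operatorname{Var}(v^Tb)=O(1/n).\tag{A.9}$$

*Step 2: the component orthogonal to $e$.* The Gaussian vector $Qz_1$ is independent of $(e^Tz_1,y_1,b,q)$. Integration by parts gives
$$E[Qz_1\rho_1]=-E[\tau\,Qb],\qquad \tau=-E[\partial_w\rho(y_1,z_1^Tb,q)\mid b,q]=\tau_0+o(1).$$
By (A.9), $\operatorname{Cov}(\tau,v^Tb)=o(n^{-1/2})$ for every unit $v$. Hence (A.8) yields
$$(E\tau)\,Q\mu_\gamma=-\gamma QB\mu_\gamma+o(n^{-1/2}).\tag{A.10}$$

*Step 3: the component along $e$.* Put $Z=e^Tz_1$ and $V=z_1^T(b-\beta^*)$. Given $b$, the variable $V$ is centered Gaussian with variance $O(\epsilon)$. Taylor expansion of $\rho_1=y_1-\sigma(\kappa Z+V+q\rho_1)$ gives
$$\rho_1=r_1^*-\sigma'(\kappa Z)(V+qr_1^*)-\tfrac12\sigma''(\kappa Z)V^2+O_{L^2}(\epsilon^{3/2}).$$
The terms containing $r_1^*$ have mean zero given $(z_1,b,q)$. For the other terms,
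$$E[Z\sigma'(\kappa Z)V\mid b]=\tau_1(e^Tb-\kappa),$$
$$E[Z\sigma''(\kappa Z)V^2\mid b]=\frac{\tau_1-\tau_0}{\kappa}\|Qb\|^2+O\big((e^Tb-\kappa)^2\big).$$
By Lemma 1(c), $b-\beta^*=\mathcal J^{-1}\bar\psi+o(\sqrt\epsilon)$ in $L^2$. The covariance of $\mathcal J^{-1}\bar\psi$ is $\mathcal J^{-1}/n$, so
$$E\|Qb\|^2=\epsilon/\tau_0+o(\epsilon),\qquad E(e^Tb-\kappa)^2=o(\epsilon).$$
Insert these relations in (A.8), and use (A.1), (A.9) and $\mu_\gamma=\beta^*+o(1)$. The function $f(\gamma)=e^T\mu_\gamma-\kappa$ then satisfies
$$f(\gamma)=\frac{\|\theta^*\|^2}{\kappa\tau_1}(\gamma^\circ-\gamma)+o(\epsilon+n^{-1/2}).\tag{A.11}$$

*Step 4: the choice of $\gamma^*$.* Let $\gamma^*$ be the smallest nonnegative multiple of $1/n$ with $f(\gamma^*)\le0$. By (A.11), it exists within the range considered.

If $\gamma^*>0$, then $f(\gamma^*-1/n)>0$, and Lemma 1(d) gives $f(\gamma^*)=O(1/n)$. If $\gamma^*=0$, then (A.11) and $\gamma^\circ\asymp\epsilon$ give $-o(n^{-1/2})\le f(0)\le0$. This proves the first part of (A.7), and (A.11) now gives (3.1).

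Finally, $QB\mu_{\gamma^*}=\kappa QBe+O(|f(\gamma^*)|+\|Q\mu_{\gamma^*}\|)$. Substituting in (A.10), and using $\gamma^*\to0$ and (A.1), proves the second part of (A.7). □

**Lemma 4.** *We have $\mu_0=\alpha(\kappa)\beta^*$, $\alpha(\kappa)=1+o(1)$ and $\hat\alpha=\alpha(\kappa)+o_p(n^{-1/2})$.*

*Proof.* The first claim follows from invariance under orthogonal maps fixing $e$. The second follows from Lemma 1(c).

In the model with parameter $ke$, the score for $k$ is $ne^T\bar\psi$. By (A.3), uniformly for $k$ in a compact subset of $(0,\infty)$,
$$\frac{d}{dk}\{k\alpha(k)\}=\operatorname{Cov}(e^T\hat\beta_0,\ ne^T\bar\psi)=1+o(1).$$
Hence $\alpha'(k)=o(1)$ on such sets. It remains to show that $\hat\kappa=\kappa+O_p(n^{-1/2})$.

Let $\mathrm{RSS}_1$ be the residual sum of squares from regressing $\tilde y_i$ on $e^Tz_i$ alone. Since $E[\tilde y_iz_i]=h(\kappa)e$,
$$\mathrm{RSS}_1/n=1-h(\kappa)^2+O_p(n^{-1/2}).$$
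The other $s-1$ regressors are independent Gaussian noise, so $\mathrm{RSS}/\mathrm{RSS}_1$ has the $\mathrm{Beta}((n-s)/2,(s-1)/2)$ law. It equals $(n-s)/(n-1)+O_p(n^{-1/2})$. Thus $1-\mathrm{RSS}/(n-s)=h(\kappa)^2+O_p(n^{-1/2})$. The claim follows because $h$ and $h'$ are continuous and positive on $(0,\infty)$. □

## Appendix B. Proofs of the theorems

**Proof of Theorem 3.1.** In the new coordinates, (A.1) gives
$$\tilde\xi_\gamma:=\Sigma^{-1/2}\xi_\gamma=-\kappa\{\gamma^*QBe+(\gamma-\gamma^*)Be\}.\tag{B.1}$$
Its component along $e$ has size of order $|\gamma-\gamma^*|$. The triangle inequality then gives $\|\tilde\xi_\gamma\|\asymp|\gamma-\gamma^*|+\gamma^*\Delta$.

By (A.3), Lemma 3 and Lemma 1(d), respectively,
$$v^T(\hat\beta_{\gamma^*}-\mu_{\gamma^*})=v^T\mathcal J^{-1}\bar\psi+o_p(n^{-1/2}),$$
$$\mu_{\gamma^*}-\beta^*=-\gamma^*\kappa\mathcal J^{-1}QBe+o(\gamma^*\Delta+n^{-1/2}),$$
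$$\hat\beta_\gamma-\hat\beta_{\gamma^*}=-(\gamma-\gamma^*)\{\kappa\mathcal J^{-1}Be+o(1)\}\quad\text{on }\mathcal G.$$
Adding these gives, uniformly in $\gamma\le\bar\gamma$,
$$v^T(\hat\beta_\gamma-\beta^*)=v^T\mathcal J^{-1}(\bar\psi+\tilde\xi_\gamma)+o_p(n^{-1/2}+\|\tilde\xi_\gamma\|).\tag{B.2}$$
Since $\mathcal I=\Sigma^{1/2}\mathcal J\Sigma^{1/2}$, this is equivalent to (3.2). □

**Proof of Theorem 3.2.** (a) Contrasts in the range of $\Pi$ become contrasts in $\operatorname{span}(e,Be)$, and the change of coordinates distorts norms by bounded factors. This span contains $\mathcal J^{-1}\tilde\xi_\gamma$ and has dimension at most two. Applying (B.2) to an orthonormal basis of it gives, uniformly in $\gamma\le\bar\gamma$,
$$\|\Pi(\hat\theta_\gamma-\theta^*)\|\ge c(|\gamma-\gamma^*|+\gamma^*\Delta)-O_p(n^{-1/2}).\tag{B.3}$$

For larger $\gamma$, Lemma 1(c) gives $\hat\theta_{\bar\gamma}=\theta^*-\bar\gamma\mathcal I^{-1}\theta^*+o(\bar\gamma)$ on $\mathcal G$. Hence $\|\hat\theta_{\bar\gamma}\|\le\|\theta^*\|-c\bar\gamma$. The norm of a ridge estimator is nonincreasing in $\gamma$, so on $\mathcal G$,
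$$\|\Pi(\hat\theta_\gamma-\theta^*)\|\ge\|\theta^*\|-\|\hat\theta_\gamma\|\ge c\bar\gamma\qquad(\gamma\ge\bar\gamma).\tag{B.4}$$
Now (a) follows from (B.3), (B.4) and (3.1).

(b) If (O2) holds, then $\|\Pi(\hat\theta_\gamma-\theta^*)\|=O_p(n^{-1/2})$. By (B.4), $\gamma\le\bar\gamma$ with probability tending to one. By (B.3), $\|\tilde\xi_\gamma\|=O_p(n^{-1/2})$, so the remainder in (B.2) is $o_p(n^{-1/2})$.

We may restrict attention to those $n$ with $\Delta>0$. Define the deterministic vector
$$u=\frac{QBe}{\|QBe\|}-\frac{\|QBe\|}{e^TBe}\,e.$$
It satisfies $u^TBe=0$, $u^TQBe=\|QBe\|$ and $1\le\|u\|\le C$. With $v=\mathcal Ju$, the ridge level drops out of (B.2):
$$v^T(\hat\beta_\gamma-\beta^*)=u^T\bar\psi-\gamma^*\kappa\|QBe\|+o_p(n^{-1/2}).$$
Divide by $(u^T\mathcal Ju/n)^{1/2}$. The left side tends to $N(0,1)$ by (O2), and so does the first term on the right, by Lyapunov's theorem. The deterministic shift must therefore tend to zero. Thus $\gamma^*\Delta=o(n^{-1/2})$, which by (3.1) is equivalent to $s\Delta=o(\sqrt n)$.

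(c) The two stated conditions are equivalent to $\|\xi_\gamma\|=o(n^{-1/2})$. This implies (O2) by (3.2) and Lyapunov's theorem. Conversely, under (O2) the remainder in (3.2) is $o_p(n^{-1/2})$, as in (b). Taking $v$ proportional to the deterministic vector $\xi_\gamma$ forces $\|\xi_\gamma\|=o(n^{-1/2})$. For $\gamma=0$, this condition reads $\gamma^*=o(n^{-1/2})$, which is $s=o(\sqrt n)$. □

**Proof of Theorem 3.3.** We begin with (c). Lemma 4 and (A.3) give, for every deterministic unit $v$,
$$v^T(\hat\beta_0/\hat\alpha-\beta^*)=v^T\mathcal J^{-1}\bar\psi+o_p(n^{-1/2}).\tag{B.5}$$
Lyapunov's theorem completes the proof of (c).

(a) Put $u_i=\tilde y_iz_i-h(\kappa)e$ and $\bar u=n^{-1}\sum_iu_i$. The $u_i$ are centered, with covariance at most $I_s$. Write
$$T(\gamma)=h(\kappa)e^T\hat\beta_\gamma+\bar u^T\beta^*+R(\gamma).$$
With $d_i=\hat\beta_\gamma^{\{i\}}-\beta^*$, Lemma 1(c) gives $R(\gamma)=n^{-1}\sum_iu_i^Td_i+O(\sqrt s/n)$ on $\mathcal G$.

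Let $d_{12}=\hat\beta_\gamma^{\{1,2\}}-\beta^*$. Integrating out observation 2 gives $E[(u_1^Td_{12})(u_2^Td_2)]=0$. Integrating out observation 1 gives $E[\{u_1^T(d_1-d_{12})\}(u_2^Td_{12})]=0$. Hence
$$E[(u_1^Td_1)(u_2^Td_2)]=E[\{u_1^T(d_1-d_{12})\}\{u_2^T(d_2-d_{12})\}]\le E\|d_1-d_{12}\|^2\le Cs/n^2.$$
Also $E(u_1^Td_1)^2\le E\|d_1\|^2=o(1)$. Therefore
$$\sup_{\gamma\le\bar\gamma}ER(\gamma)^2=o(1/n).\tag{B.6}$$

By (A.3), (A.7) and (B.5), $e^T(\hat\beta_{\gamma^*}-\hat\beta_0/\hat\alpha)=o_p(n^{-1/2})$. Moreover, $(1-1/\hat\alpha)\bar u^T\beta^*=o_p(n^{-1/2})$. Lemma 1(d) now gives, with probability tending to one,
$$T(\gamma)-T(0)/\hat\alpha=-c_\gamma(\gamma-\gamma^*)+R(\gamma)+o_p(n^{-1/2}),$$
where $c_\gamma\ge c>0$ and the last term does not depend on $\gamma$.

The difference $|\hat\gamma-\gamma^*|$ is at most the measure of the set of $\gamma\le\bar\gamma$ at which the left side does not have the sign of $\gamma^*-\gamma$. Fix $\delta>0$. With probability tending to one, every such $\gamma$ satisfies either $|\gamma-\gamma^*|\le\delta n^{-1/2}$ or $|R(\gamma)|\ge c|\gamma-\gamma^*|/2$. By (B.6), Chebyshev's inequality and Fubini's theorem, the points satisfying only the second alternative have expected measure at most
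$$o(1/n)\int_{\delta n^{-1/2}}^\infty t^{-2}\,dt=o(n^{-1/2}).$$
Since $\delta$ is arbitrary, $\hat\gamma=\gamma^*+o_p(n^{-1/2})$. If $s\Delta=o(\sqrt n)$, then (3.2) gives (O2).

(b) Let $\gamma$ be one of the three stated levels and write $\hat\theta=\hat\theta_\gamma$. In each case, $\gamma$ is a function of $(x_{iS},y_i)_{i\le n}$ and $\gamma\le C\epsilon+o_p(n^{-1/2})$. All statements below hold with probability tending to one. The argument follows the approach to global solutions in [21].

*Step 1: the relevant coefficients.* Apply (A.4) to the $s$ coordinates of $\Sigma^{-1/2}\hat\beta_\gamma$, at the deterministic levels $0$ and $\gamma^*$. With Lemma 4, this gives $\|\hat\theta_0-\alpha(\kappa)\theta^*\|_\infty\le C\sqrt{\log n/n}$. When $s\Delta=o(\sqrt n)$, Lemma 3 gives the same bound for $\|\hat\theta_{\gamma^*}-\theta^*\|_\infty$. Part (a) and Lemma 1(d) extend it to $\hat\gamma$. By (A3), in all three cases,
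$$\tfrac12|\theta_j^*|\le|\hat\theta_j|\le2|\theta_j^*|\qquad(j\in S).\tag{B.7}$$

*Step 2: the irrelevant scores.* Let $g=n^{-1}\sum_ix_i\{y_i-\sigma(x_i^T\hat\theta)\}$, so that $g_S=\gamma\hat\theta$. Given $(x_{iS},y_i)_{i\le n}$, each $g_j$ with $j\notin S$ is Gaussian with mean $\gamma\omega_j^T\hat\theta$ and variance at most $M/n$. Since $\|\omega_j\|\le C$, conditions (A3), (A4) and (B.7) give
$$\max_{j\notin S}|g_j|=o_p(\lambda).\tag{B.8}$$

*Step 3: curvature.* Let $K(u)\ge0$ be the remainder after the linear term in the expansion of the average logistic loss at $\hat\theta$, with increment $u\in\mathbb R^p$. Put $t=\sqrt{\log p/n}$ and $\varphi(u)=\min(\|u\|^2,\|u\|)$. We claim that
$$K(u)\ge c\,\varphi(u)\quad\text{whenever}\quad\|u\|_1\le(t\lambda)^{-1/2}\|u\|.\tag{B.9}$$

We use the small-ball method [14]. Let $\chi(w)=\min\{1,(|w|/c_0-1)_+\}$, with $c_0>0$ so small that $E\chi(x_1^Tu)\ge0.9$ for all unit $u$. Symmetrization and contraction give
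$$E\sup_u\Big|\frac1n\sum_i\chi(x_i^Tu)-E\chi(x_1^Tu)\Big|\le C(t\lambda)^{-1/2}t\to0,$$
where the supremum is over unit vectors in the cone of (B.9). Thus, for every $u$ in the cone, at least $0.8n$ indices have $|x_i^Tu|\ge c_0\|u\|$. By Lemma 1(a), at least $0.7n$ indices have $|x_i^T\hat\theta|\le C$. Each of the at least $n/2$ common indices contributes at least $c\,\varphi(u)/n$ to $K(u)$. This proves (B.9).

*Step 4: global optimality.* Suppose $F(\hat\theta+u)\le F(\hat\theta)$, and put $N=\sum_{j\notin S}\min(|u_j|/\lambda,1)$. Conditions (A1) and (A3) give $s\lambda^2\to0$. Hence $\lambda^2N\le F(\hat\theta)\le\log2+o(1)\le1$, and
$$\|u_{S^c}\|_1\le\lambda N+\sqrt N\|u\|,\qquad\|u\|_1\le\lambda N+2\|u\|/\lambda.\tag{B.10}$$

By (B.7), the SCAD term of a coordinate $j\in S$ can decrease only if $|u_j|\ge\theta_{\min}/4$. The total decrease is at most
$$C\lambda^2\min(s,\|u\|^2/\theta_{\min}^2)=o(1)\varphi(u).$$
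The linear terms of the loss and the ridge cancel on $S$. Also $\lambda\sqrt N\|u\|\le\lambda^2N+\varphi(u)$. Together with (B.8) and (B.10), the inequality $F(\hat\theta+u)\le F(\hat\theta)$ therefore implies
$$K(u)+\lambda^2N\le o_p(1)\{\varphi(u)+\lambda^2N\},\tag{B.11}$$
where the $o_p(1)$ term does not depend on $u$.

If $u$ lies in the cone of (B.9), then (B.11) forces $u=0$. Otherwise, (B.10) gives
$$\|u\|\le\sqrt{t\lambda}\,\lambda N+2\sqrt{t/\lambda}\,\|u\|.$$
Since $t/\lambda\to0$ and $\lambda^2N\le1$, it follows that $\|u\|^2\le4(t/\lambda)\lambda^2N$. Then (B.11) forces $N=0$, and again $u=0$. This proves (O1). □
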